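# Minimax estimation of conditional marginal excess moments from the reported claims alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional marginal excess moment of order $\beta$ describes a reinsurer's payment on a claim $Y^{(1)}$, given a covariate $X\in\mathbb R^d$ and given that a second risk factor $Y^{(2)}$ is extreme. Its existing estimator needs a complete sample, because the stress level is a quantile of $Y^{(2)}$. We suppose that all $n$ covariates are known, but that $(Y^{(1)},Y^{(2)})$ is seen only for the roughly $m=n^\alpha$ claims above a reporting threshold. We assume Pareto-type margins, an extreme value index of $Y^{(1)}$ below $1/(2\beta)$, Hölder smoothness $\eta\le1$, and uniform second order conditions with exponent $\rho$. At levels polynomially far beyond the data, the minimax relative error is then, within a factor $\ln^2n$,
$$\max\left\{n^{-1/(2+d/\eta+1/\rho)},\ m^{-1/(2+d/\eta)},\ m^{-1/(1+1/\rho+d/\eta)}\right\}.$$
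The last term is the cost of recovering the stress level, and it is the exact rate when it dominates by a power of $n$. The lower bound holds for every rule that uses $(Y^{(1)},X)$ to select the same fraction of records at each covariate value. If the second order condition on the dependence holds only on compact sets, consistent estimation is impossible.

## 1 Introduction

A reinsurer pays the part of a claim that lies above a high retention, and needs to know how this payment behaves when a related risk is itself extreme. Let $Y^{(1)}$ be the claim size, $Y^{(2)}$ the related risk factor and $X\in\mathbb R^d$ a covariate. Write $\bar F_j(\cdot|x)$ for the survival function of $Y^{(j)}$ given $X=x$, and $U_j(s|x):=\inf\{y:\bar F_j(y|x)\le1/s\}$. For $\beta>0$, Goegebeur et al. (2023) introduced the conditional marginal excess moment (CMEM)
$$\theta_{\beta,p}(x_0):=\mathbb E\left[(Y^{(1)}-U_1(1/p|x_0))_+^\beta\,\middle|\,Y^{(2)}>U_2(1/p|x_0),X=x_0\right].\tag{1}$$
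It builds on the marginal mean excess of Das and Fasen-Hartmann (2018) and on the marginal expected shortfall studied by Cai et al. (2015). Goegebeur et al. (2023) proved asymptotic normality of an estimator that extrapolates beyond the data, for Pareto-type margins with extreme value index $\gamma_1(x_0)<1/(2\beta)$. They did not consider lower bounds.

Their estimator uses a complete sample, whereas a reinsurer is often told only about claims above a reporting threshold. Small claims contribute nothing to the excess in (1), so one might hope to do without them. The difficulty is that $U_2(1/p|x_0)$ is a quantile over all records, and an unknown share of the large values of $Y^{(2)}$ belongs to unreported claims.

Here we determine how much of the sample can be withheld. The starting point is that the second order condition of Goegebeur et al. (2023) is uniform over an unbounded range of claim levels. This imposes a normalization on the tail copula, from which the missing quantile can be recovered. We construct an estimator on this basis and prove matching lower bounds. They give the minimax exponent for every polynomial reporting fraction, provided the second margin is not strictly the roughest component of the model. The rate contains a term that has no counterpart for complete samples. This term can dominate when tail dependence is moderate, and it involves only the *larger* of the smoothness indices of the tail copula and the second margin.

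Several ingredients have precedents. The passage from conditioning on one extreme component to conditioning on another is treated by Das and Resnick (2011) and Segers (2020). The normalization we use is an instance of the root change formula of the latter, which extends the time change formula of Basrak and Segers (2009). For products it goes back to Breiman (1965). Drees et al. (2015) use the time change formula for estimation from fully observed series. Fougères and Soulier (2012) estimate the limit law of one variable from the concomitants of the largest values of another, a problem that does not require the marginal quantiles of the concomitant. Bladt (2026) treats multivariate extremes under random censoring, a different observation scheme. Two of our lower bound constructions adapt those of Hall and Welsh (1984) and Drees and Huang (1998). The one behind the new term uses a rare large value, as in lower bounds for heavy-tailed means (Devroye et al., 2016). We know of no earlier estimator or lower bound for (1) from reported claims.

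Section 2 presents the model and the estimator, and Section 3 the lower bounds. Auxiliary results are collected in Section 4, and the main results are proved in Section 5.

## 2 Estimator based on the reported claims

Take $x_0=0$, $B:=[-1,1]^d$, and let $\|\cdot\|$ be the maximum norm. Fix constants
$$M\ge1,\qquad \eta_1,\eta_2,\eta_R\in(0,1],\qquad \lambda\ge\rho>0,\qquad 0<\bar\gamma<1/(2\beta),\qquad \kappa>\beta\bar\gamma.$$
The variables $Y^{(j)}$ are positive with continuous conditional distribution functions, and $X$ has a density that is at least $1/M$ on $B$. The following conditions are required for all $x,z\in B$ and $j=1,2$.

**Assumption $(\mathcal D)$** *There are $A_j(x),\gamma_j(x)\in[1/M,M]$, with $\gamma_1(x)\le\bar\gamma$, such that $G_j(y|x):=A_j(x)y^{-1/\gamma_j(x)}$ satisfies*
$$\left|\bar F_j(y|x)/G_j(y|x)-1\right|\le M\,G_j(y|x)^\rho,\qquad y>0.$$

To describe the dependence, put
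$$R_t(y_1,y_2|x):=t\,\mathbb P\left(\bar F_1(Y^{(1)}|x)\le y_1/t,\ \bar F_2(Y^{(2)}|x)\le y_2/t\,\middle|\,X=x\right).$$

**Assumption $(\mathcal S)$** *There is a function $r(\cdot|x)$ such that*
$$|R_t(y,1|x)-r(y|x)|\le M(y^\kappa\wedge1)\,t^{-\rho},\qquad y>0,\ t\ge M.$$

The tail copula is then $R(y_1,y_2|x)=y_2\,r(y_1/y_2|x)$.

**Assumption $(\mathcal H)$** *We have $|A_j(x)-A_j(z)|+|\gamma_j(x)-\gamma_j(z)|\le M\|x-z\|^{\eta_j}$ and*
$$|r(y|x)-r(y|z)|\le M(y^\kappa\wedge1)\|x-z\|^{\eta_R},\qquad y>0.$$

Because $R_t(t,1|x)=1$, Assumption $(\mathcal S)$ already implies the next condition with $\lambda=\rho$. We state it separately to allow larger values of $\lambda$.

**Assumption $(\mathcal L)$** *For $y\ge M$, $1-r(y|x)\le My^{-\lambda}$.*

Let $\mathcal P$ be the class of laws satisfying these conditions. They are versions, with explicit constants, of the conditions of Goegebeur et al. (2023). After restriction to a neighbourhood of $x_0$ and rescaling, a law covered by their theorems lies in such a class, for any $\lambda=\rho<\min\{|\tau|,\beta_1(x_0)\gamma_1(x_0),\beta_2(x_0)\gamma_2(x_0)\}$ in their notation.

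Fix $\alpha\in(0,1)$ and $\gamma_0\in(0,\bar\gamma]$, and put $m:=n^\alpha$ and $u_n:=(n/m)^{\gamma_0}$. Of $n$ independent records $(Y^{(1)}_i,Y^{(2)}_i,X_i)$ we observe every $X_i$, but we observe $(Y^{(1)}_i,Y^{(2)}_i)$ only if $Y_i^{(1)}>u_n$. Unreported pairs are coded as $(0,0)$. We work on
$$\mathcal P_n:=\left\{P\in\mathcal P:\ m/(2n)\le\bar F_1(u_n|x_0)\le2m/n\right\},$$
so that a fraction of order $m/n$ is reported near $x_0$. Define
$$\eta:=\eta_1\wedge\eta_2\wedge\eta_R,\qquad\bar\eta:=\eta_2\vee\eta_R,$$
$$D_0:=2+\frac d\eta+\frac1\rho,\qquad D_1:=2+\frac d\eta,\qquad D_2:=1+\frac1\lambda+\frac d{\bar\eta},$$
$$\varepsilon_n:=n^{-1/D_0}\vee m^{-1/D_1},\qquad\tilde\varepsilon_n:=m^{-1/D_2}.$$

The estimator uses the bandwidth $h:=\varepsilon_n^{1/\eta}$ and the levels $T:=8n/m$ and $t:=8nh^d\varepsilon_n^2$. These satisfy
$$t\ge T,\qquad t^{-\rho}\le\varepsilon_n,\qquad t/(nh^d)=8\varepsilon_n^2.\tag{2}$$
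Let $H$ be the smallest odd multiple of $h$ with $H\ge\tilde\varepsilon_n^{1/\bar\eta}$. Divide the cube $\mathcal Q$ of side $H$ centered at $x_0$ into cells $Q$ of side $h$, and call the central cell $Q_0$. Take three disjoint blocks of $\lfloor n/3\rfloor$ records. Write $\mathbb P_Q^{(l)}$ for the empirical measure of the records in block $l$ whose covariate lies in $Q$.

*Step 1: local fits.* For each cell $Q$ and $s\in\{t,2t\}$, with $g:=1/(4[M\vee(2M)^{1/\lambda}])$, put
$$\hat y_1(s):=\inf\{y:s\,\mathbb P^{(1)}_Q(Y^{(1)}>y)\le1\},$$
$$\hat y_2(s):=\inf\{y:s\,\mathbb P^{(1)}_Q(Y^{(1)}>\hat y_1(s),Y^{(2)}>y)\le g\}.$$
Let $\hat\gamma_{j,Q}:=\log_2(\hat y_j(2t)/\hat y_j(t))$ and, for $s>0$,
$$\hat U_{1,Q}(s):=\hat y_1(t)(s/t)^{\hat\gamma_{1,Q}},\qquad
\tilde U_{2,Q}(s):=\begin{cases}s^{\hat\gamma_{2,Q}},&\eta_2\ge\eta_R,\\ \hat y_2(t)(s/t)^{\hat\gamma_{2,Q}},&\eta_2<\eta_R.\end{cases}$$
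The second curve estimates $U_2(s/a(x)|x)$ for an unknown factor $a(x)$. If $\eta_2\ge\eta_R$, this factor is $a:=A_2$. Otherwise it is $a:=b$, where $b(x)$ solves $R(1,b(x)|x)=g$. The two cases are chosen so that $a$ is always $\bar\eta$-Hölder, and can therefore be estimated from the whole of $\mathcal Q$.

*Step 2: recovery of the stress level.* By $(\mathcal L)$, $R(\infty,a|x)=a$, and hence
$$a=R(1,a|x)+\sum_{j\ge1}\left[R(2^j,a|x)-R(2^{j-1},a|x)\right].$$
By homogeneity, each term can be estimated at a level where the claims involved are reported. Let $J$ be the smallest integer with $2^{-J\lambda}\le\varepsilon_n\vee\tilde\varepsilon_n$, and let $t_j:=t\vee2^jT$. For a record with $X\in Q$, define
$$\psi_0:=t\,\mathbb 1\{Y^{(1)}>\hat U_{1,Q}(t),\ Y^{(2)}>\tilde U_{2,Q}(t)\},$$
$$\psi_j:=t_j\,\mathbb 1\{\hat U_{1,Q}(2^{-j}t_j)<Y^{(1)}\le\hat U_{1,Q}(2^{1-j}t_j),\ Y^{(2)}>\tilde U_{2,Q}(t_j)\},\quad j\ge1.$$
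We estimate $a(x_0)$ by $\hat a:=\mathbb P^{(2)}_{\mathcal Q}\big[\sum_{j=0}^J\psi_j\big]$.

*Step 3: extrapolation.* Put
$$\hat\theta_{\beta,p}(x_0):=(tp)^{-\beta\hat\gamma_{1,Q_0}}\ t\,\mathbb P^{(3)}_{Q_0}\left[(Y^{(1)}-\hat U_{1,Q_0}(t))_+^\beta\,\mathbb 1\{Y^{(2)}>\tilde U_{2,Q_0}(\hat at)\}\right].$$
This step has the Weissman (1978) form used by Goegebeur et al. (2023), with $\tilde U_{2,Q_0}(\hat at)$ replacing the empirical quantile of $Y^{(2)}$. If any quantity above is undefined, the estimator is set to 1.

**Theorem 1** *Let $K\ge1$ and $n^{-K}\le p\le1/n$. Uniformly over $\mathcal P_n$,*
$$\frac{\hat\theta_{\beta,p}(x_0)}{\theta_{\beta,p}(x_0)}-1=O_{\mathbb P}\left(\varepsilon_n\ln^2n+\tilde\varepsilon_n\right).$$

The tuning uses the constants of the class. We do not address adaptation or limit distributions.

## 3 Lower bounds

A reinsurer might ask for other records, such as a random sample of the small claims. We therefore allow any *reporting rule* $\phi_n$, which reveals the pair of record $i$ with probability $\phi_n(Y^{(1)}_i,X_i)$, independently across records. Its budget is
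$$\int_0^1\phi_n(u^{-\gamma_0},x)\,du\le m/n,\qquad x\in B.\tag{3}$$
Thus it reveals at most a fraction $m/n$ of claims from the Pareto law with index $\gamma_0$. The threshold rule $\mathbb 1\{y>u_n\}$ satisfies (3) with equality, while $\phi_n\equiv1$ gives the complete sample.

We call a sequence $\varepsilon=\varepsilon(n)$ a *lower rate* for a rule if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P_n}\mathbb P\left(\left|\tilde\theta/\theta_{\beta,p}(x_0)-1\right|\ge c\,\varepsilon\right)\ge\frac14.$$
The infimum is over all estimators based on the covariates and the revealed pairs.

**Theorem 2** *Let $p\le1/n$, and let $M$ be sufficiently large in terms of the other constants.*

*(i) The sequence $\tilde\varepsilon_n$ is a lower rate for every rule satisfying (3). For the threshold rule this remains true if both conditional margins are exactly Pareto, $\gamma_2\equiv1$, and the law of $(Y^{(1)},X)$ is known.*

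*(ii) Suppose $\eta_2\ge\eta_1\wedge\eta_R$. Then $\varepsilon_n$ is a lower rate for every rule satisfying (3), and $n^{-1/D_0}$ is a lower rate for the complete sample.*

**Corollary 1** *Let $n^{-K}\le p\le1/n$, let $M$ be as in Theorem 2, and consider the threshold rule.*

*(i) If $\eta_2\ge\eta_1\wedge\eta_R$, the minimax rate is*
$$n^{-\min(1/D_0,\ \alpha/D_1,\ \alpha/D_2)}$$
*within a factor $\ln^2n$. Its exponent equals that of the complete sample if and only if $\alpha\ge\alpha_c:=(D_1\vee D_2)/D_0$, and $\alpha_c<1$.*

*(ii) If $D_2>D_1$ and $\alpha<D_2/D_0$, the minimax rate is exactly $m^{-1/D_2}$, without the restriction on $\eta_2$.*

With equal Hölder exponents, $D_2>D_1$ means $\lambda<1$. This is a common situation. The logistic tail copula with parameter $\nu>1$ has $1-r(y)=(1+y^\nu)^{1/\nu}-y\sim y^{1-\nu}/\nu$, which forces $\lambda<1$ when $\nu<2$.

For example, let $d=1$, let all Hölder exponents equal 1, and let $\lambda=\rho=1/2$. The complete sample allows the rate $n^{-1/5}$, up to logarithms, and Step 3 then involves only a top fraction of order $n^{-2/5}$ of the claims. If only that fraction is reported, the minimax rate falls to $n^{-3/20}$. To keep the exponent $1/5$, a fraction $n^{-1/5}$ has to be reported.

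Our last result shows that the uniformity in $(\mathcal S)$ cannot be weakened to uniformity on bounded sets.

**Proposition 1** *For every $c\in(0,1)$ there are two fixed laws with the following properties.*

*(i) Both have exact Pareto margins, a covariate independent of the responses, and $r(1)>0$.*

*(ii) For both, and for every $y_*<\infty$, $R_t(\cdot,1)=r$ on $(0,y_*]$ once $t$ is large.*

*(iii) For large $n$, the threshold rule yields identically distributed data under the two laws, while for small $p$ their CMEMs have ratio $c$.*

## 4 Preliminary results

The letters $c$ and $C$, and the constants in $O(\cdot)$, depend only on the fixed constants. We take $n$ large and write
$$\xi_j(s|x):=(A_j(x)s)^{\gamma_j(x)},\qquad\delta_n:=\varepsilon_n\ln^2n,$$
so that $G_j(\xi_j(s|x)|x)=1/s$.

The function $R(\cdot,\cdot|x)$ is concave, nondecreasing and 1-Lipschitz in each argument, and it is at most $y_1\wedge y_2$ (de Haan and Ferreira, 2006, Chapter 6). Since $R_s(y_1,y_2|x)=y_2R_{s/y_2}(y_1/y_2,1|x)$, Assumption $(\mathcal S)$ gives, with $y_j:=s\bar F_j(z_j|x)$,
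$$s\,\mathbb P(Y^{(1)}>z_1,Y^{(2)}>z_2|X=x)=R(y_1,y_2|x)+O\left((y_1^\kappa\wedge1)s^{-\rho}\right).\tag{4}$$
This holds for $s$ large and $y_2$ in a fixed compact subset of $(0,\infty)$.

**Lemma 1** *For $P\in\mathcal P$ and $x,z\in B$:*

*(i) $|r(ye^\delta|x)-r(y|x)|\le C|\delta|\min(y,y^{-\lambda})$ for $y>0$ and $|\delta|\le1$.*

*(ii) $r(1|x)\ge2g$, and $R(1,b|x)=g$ has a unique solution $b(x)$, which lies in $[g,1/2]$. Moreover, $|R(1,y|x)-g|\ge g|y-b(x)|$ for $y\in(0,1]$, and $|b(x)-b(z)|\le C\|x-z\|^{\eta_R}$.*

Define
$$I(x):=\beta\int_1^\infty(z-1)^{\beta-1}r(z^{-1/\gamma_1(x)}|x)\,dz.$$

**Lemma 2** *For $P\in\mathcal P$ and $x\in B$ we have $c\le I(x)\le C$ and $|I(x)-I(x_0)|\le C\|x\|^\eta$. Let $\delta$ be sufficiently small, $s^{-\rho}\le\delta$, and $|\ln(sG_j(z_j|x))|\le\delta$ for $j=1,2$. Then $\Phi:=s(Y^{(1)}/z_1-1)_+^\beta\mathbb 1\{Y^{(2)}>z_2\}$ satisfies*
$$|\mathbb E(\Phi|X=x)-I(x)|\le C\delta,\qquad\mathbb E(\Phi^2|X=x)\le Cs.$$
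*In particular,*
$$\theta_{\beta,p}(x_0)=\xi_1(1/p|x_0)^\beta I(x_0)(1+O(p^\rho)).\tag{5}$$

In the next two statements the estimators are computed from the *complete* sample, and the bounds are uniform over $\mathcal P$. Section 5.1 shows that the reported claims give the same values.

**Lemma 3** *Fix $K'$. There is an event of probability tending to one, determined by the covariates and the first block, on which every cell contains at least $cnh^d$ covariates from each block, all $\hat\gamma_{j,Q}$ are positive, and*
$$\left|\ln\left(sG_1(\hat U_{1,Q}(s)|x)\right)\right|+\left|\ln\left(sG_2(\tilde U_{2,Q}(s)|x)/a(x)\right)\right|\le C\delta_n$$
*for all cells $Q$, all $x\in Q$ and all $s\in[1,n^{K'}]$.*

**Proposition 2** *We have $\hat a=a(x_0)+O_{\mathbb P}(\delta_n+\tilde\varepsilon_n)$.*

The lower bounds use two models. Let $\Xi\ge1/2$ have a density, let $A\ge1\vee\mathbb E\Xi$ be finite, and put
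$$W:=\Xi/A,\qquad R_W(y_1,y_2):=\mathbb E\min(y_1,y_2W),\qquad r_W:=R_W(\cdot,1).$$
In both models $Y^{(1)}=V^{-\gamma_0}$, with $V$ uniform on $(0,1)$.

**Lemma 4** *(i) One can define $Y^{(2)}$ so that $\bar F_2(y)=A/y$ for $y\ge A$, the law of $Y^{(2)}$ given $V=u\le1/(2A)$ is that of $\Xi/u$, and*
$$0\le R_s(y,1)-r_W(y)\le(1-r_W(s))\,\mathbb 1\{y>s/(2A)\},\qquad s\ge1.$$

*(ii) Suppose $A=\mathbb E\Xi\le2$ and $1-r_W(y)\le Cy^{-\lambda}$ for $y>0$. Let $Y^{(2)}=\Xi/V$, with $\Xi$ independent of $V$. Then $|\bar F_2(y)y/A-1|\le C(A/y)^\rho$ and*
$$|R_s(y,1)-r_W(y)|\le Cs^{-\lambda}\,\mathbb 1\{y>1/4\},\qquad s>1.$$
*The last difference is zero if $W\le s$ almost surely.*

### 4.1 Proof of Lemma 1

We omit $x$. The right derivative of $r$ lies in $[0,1]$. Concavity and $(\mathcal L)$ give
$$yr'(y)\le2[r(y)-r(y/2)]\le2[1-r(y/2)]\le Cy^{-\lambda}.$$
Integration in $\ln y$ proves (i).

At $y_0=1/(4g)$, Assumption $(\mathcal L)$ gives $r(y_0)\ge1/2$, so $r(1)\ge r(y_0)/y_0\ge2g$. Since $R(1,g)\le g\le R(1,1/2)$, a solution $b\in[g,1/2]$ exists. The chord of $R(1,\cdot)$ between $b$ and 1 has slope at least $g$. By concavity, so does the chord between $b$ and any other $y\in(0,1]$. This gives the stated inequality and, with monotonicity, uniqueness. Finally, by $(\mathcal H)$,
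$$g|b(z)-b(x)|\le|R(1,b(z)|x)-R(1,b(z)|z)|\le M\|x-z\|^{\eta_R}.$$

### 4.2 Proof of Lemma 2

The bounds on $I$ follow from $2gy\le r(y|x)\le y$ on $(0,1]$. By $(\mathcal H)$ and the Lipschitz property of $r$,
$$|r(z^{-1/\gamma_1(x)}|x)-r(z^{-1/\gamma_1(x_0)}|x_0)|\le C\|x\|^\eta\left(z^{-1/\bar\gamma}\ln z+z^{-\kappa/\bar\gamma}\right).$$
This is integrable against $(z-1)^{\beta-1}dz$ because $\beta\bar\gamma<\kappa\wedge1$.

By $(\mathcal D)$, $s\bar F_2(z_2|x)=e^{O(\delta)}$ and $s\bar F_1(zz_1|x)=z^{-1/\gamma_1(x)}e^{O(\delta)}$, uniformly in $z\ge1$. Thus (4) and Lemma 1(i) give
$$s\,\mathbb P(Y^{(1)}>zz_1,Y^{(2)}>z_2|X=x)=r(z^{-1/\gamma_1(x)}|x)+O\left(\delta z^{-(\kappa\wedge1)/\bar\gamma}\right).$$
Integrating against $\beta(z-1)^{\beta-1}dz$ gives the first moment. Since $2\beta\bar\gamma<1$, we also have
$$\mathbb E(\Phi^2|X=x)\le Cs\int_1^\infty(z-1)^{2\beta-1}z^{-1/\bar\gamma}dz\le Cs.$$

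For $\delta=Cp^\rho$ with $C$ large, the two values $\bar F_j(\xi_j(e^{\pm\delta}/p|x_0)|x_0)$ lie on opposite sides of $p$. We may therefore take $s=1/p$ and $z_j=U_j(1/p|x_0)$ above, which yields (5).

### 4.3 Proof of Lemma 3

There are at most $n$ cells, and $nh^d\ge\varepsilon_n^{-2}$. The statement on the counts follows from Chernoff's bound. Condition on covariates for which it holds.

Fix a cell with center $x_Q$. Write $\xi_j:=\xi_j(\cdot|x_Q)$, $b:=b(x_Q)$ and $\zeta:=\varepsilon_n\ln n$. By $(\mathcal H)$,
$$|\ln\xi_j(s|x)-\ln\xi_j(s)|\le C\varepsilon_n(1+|\ln s|),\qquad x\in Q.\tag{6}$$
Let $s\in\{t,2t\}$ and fix $y_1,y_2\in[g/2,2]$. By $(\mathcal D)$, $(\mathcal H)$, (2), (4) and (6), the averages
$$s\,\mathbb P_Q^{(1)}\left(Y^{(1)}>\xi_1(s/y_1)\right),\qquad s\,\mathbb P_Q^{(1)}\left(Y^{(1)}>\xi_1(s/y_1),\,Y^{(2)}>\xi_2(s/y_2)\right)$$
have means $y_1+O(\zeta)$ and $R(y_1,y_2|x_Q)+O(\zeta)$. Their summands are independent, lie in $[0,s]$ and have variance $O(s)$. By Bernstein's inequality and (2), the averages are within $C_1\zeta$ of $y_1$ and $R(y_1,y_2|x_Q)$, except with probability $4e^{-c\ln^2n}$. Here $C_1$ does not depend on $(y_1,y_2)$.

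Apply this, with a union bound over the cells and the two values of $s$, at the two points
$$(y_1,y_2)=(1\mp2C_1\zeta,\ b\pm4C_1\zeta/g).$$
The first average gives
$$\xi_1\left(s/(1+2C_1\zeta)\right)\le\hat y_1(s)\le\xi_1\left(s/(1-2C_1\zeta)\right).$$
The second average, monotonicity and Lemma 1(ii) then give
$$s\,\mathbb P_Q^{(1)}\left(Y^{(1)}>\hat y_1(s),\,Y^{(2)}>\xi_2\Big(\frac s{b+4C_1\zeta/g}\Big)\right)\ge g+4C_1\zeta-2C_1\zeta-C_1\zeta>g.$$
With $b-4C_1\zeta/g$ in the denominator, the same argument gives a value below $g$. Consequently
$$\ln\hat y_1(s)=\ln\xi_1(s)+O(\zeta),\qquad\ln\hat y_2(s)=\ln\xi_2(s/b)+O(\zeta),$$
and $\hat\gamma_{j,Q}=\gamma_j(x_Q)+O(\zeta)$. For $1\le s\le n^{K'}$, and under either definition of $\tilde U_{2,Q}$, we obtain
$$\ln\hat U_{1,Q}(s)=\ln\xi_1(s)+O(\delta_n),\qquad\ln\tilde U_{2,Q}(s)=\ln\xi_2(s/a(x_Q))+O(\delta_n).$$
By (6) and the Hölder property of $a$, we may replace $x_Q$ by any $x\in Q$.

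### 4.4 Proof of Proposition 2

We have $J=O(\ln n)$, so all $t_j$ are bounded by a power of $n$. Condition on the covariates and the first block, on the event of Lemma 3. Fix $x\in Q$, and write $a=a(x)$ and $r=r(\cdot|x)$.

By $(\mathcal D)$ and Lemma 3, for $l\in\{j-1,j\}$,
$$v_j:=t_j\bar F_2(\tilde U_{2,Q}(t_j)|x)=ae^{O(\delta_n)},$$
$$t_j\bar F_1(\hat U_{1,Q}(2^{-l}t_j)|x)=2^l\exp\left\{O\left(\delta_n+2^{j\rho}t_j^{-\rho}\right)\right\}.$$
The term $2^{j\rho}t_j^{-\rho}$ is at most $T^{-\rho}=o(1)$, but it may be much larger than $\varepsilon_n$. However, Lemma 1(i) multiplies it by $2^{-j\lambda}$, and $\lambda\ge\rho$. Hence (4) gives
$$t_j\,\mathbb P\left(Y^{(1)}>\hat U_{1,Q}(2^{-l}t_j),Y^{(2)}>\tilde U_{2,Q}(t_j)\,\middle|\,X=x\right)=v_j\,r(2^l/a)+O(2^{-j\lambda}\delta_n+\varepsilon_n).$$
Put $\Delta_0:=r(1/a)$ and $\Delta_j:=r(2^j/a)-r(2^{j-1}/a)$ for $j\ge1$. By $(\mathcal L)$, $\Delta_j\le C2^{-j\lambda}$, and therefore
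$$\mathbb E(\psi_j|X=x)=a\Delta_j+O(2^{-j\lambda}\delta_n+\varepsilon_n).\tag{7}$$
Summing over $j$, and using $(\mathcal L)$ and $H^{\bar\eta}\le C(\varepsilon_n+\tilde\varepsilon_n)$, we find
$$\sum_{j=0}^J\mathbb E(\psi_j|X=x)=a\,r(2^J/a)+O(\delta_n)=a(x_0)+O(\delta_n+\tilde\varepsilon_n).$$

It remains to bound the variance. Since $\varepsilon_n\le2^{-(J-1)\lambda}$, equation (7) gives $\mathbb E(\psi_j^2|X=x)=t_j\mathbb E(\psi_j|X=x)\le Ct_j2^{-j\lambda}$ for $j\le J$. By Minkowski's inequality and (2), the conditional standard deviation of $\hat a$ is at most
$$\frac C{\sqrt{nH^d}}\sum_{j=0}^J\sqrt{(t+2^jT)2^{-j\lambda}}\le C\varepsilon_n+\frac C{\sqrt{mH^d}}\sum_{j=0}^J2^{j(1-\lambda)/2}.$$
If $\lambda\ge1$, the last term is $O(\varepsilon_n\ln n)$, because $mH^d\ge mh^d\ge\varepsilon_n^{-2}$. If $\lambda<1$, we use $2^J\le2\tilde\varepsilon_n^{-1/\lambda}$ to bound its square by
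$$Cm^{-1}\tilde\varepsilon_n^{\,1-1/\lambda-d/\bar\eta}=C\tilde\varepsilon_n^2.$$
Chebyshev's inequality completes the proof.

### 4.5 Proof of Lemma 4

(i) On $[0,1]^2$ define
$$\Gamma(u,v):=R_W(u,v)+\frac{[u-R_W(u,1)]\,[v-R_W(1,v)]}{1-R_W(1,1)}.$$
The first term is the distribution function of the measure $\mathbb E\int_0^1\mathbb 1\{(u',u'/W)\in\cdot\}\,du'$, restricted to the square. The two brackets equal $\mathbb E(u-W)_+$ and $v(1-\mathbb EW)+\mathbb E(vW-1)_+$, so they are nondecreasing and vanish at zero. The denominator is positive because $W$ has a density and $\mathbb EW\le1$. Also $\Gamma(u,1)=u$ and $\Gamma(1,v)=v$. Thus $\Gamma$ is a copula.

Take $(V,V')\sim\Gamma$ and $Y^{(2)}:=A/V'$. The second term of $\Gamma$ vanishes for $u\le1/(2A)$, which gives the conditional law. For $y\le s$,
$$R_s(y,1)-r_W(y)=\frac{\mathbb E(y/s-W)_+}{\mathbb E(1-W)_+}\,(1-r_W(s)).$$
For $y>s$ the difference is $1-r_W(y)$. Both expressions obey the stated bound.

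(ii) With $G=A/y$ we have $\bar F_2(y)=R_W(1,G)=G\,r_W(1/G)$. The relative error is therefore at most $\min(1,CG^\lambda)\le CG^\rho$.

Choose $v$ with $R_W(1,v/s)=1/s$. Since $\min(1,G/4)\le R_W(1,G)\le G$, we have $1\le v\le4$. It follows that $1-1/v=1-r_W(s/v)\le Cs^{-\lambda}$. Now
$$R_s(y,1)=\mathbb E\min(y,s,vW).$$
This equals $y=r_W(y)$ for $y\le1/4$, and in general it differs from $r_W(y)$ by at most $(v-1)+(1-r_W(s))$. If $W\le s$, then $v=1$ and the difference vanishes.

## 5 Proof of the main results

### 5.1 Proof of Theorem 1

First compute the estimator from the complete sample, for $P\in\mathcal P$. It can be written as
$$\hat\theta_{\beta,p}(x_0)=\hat U_{1,Q_0}(1/p)^\beta\ \mathbb P^{(3)}_{Q_0}[\Phi],$$
where $\Phi$ is as in Lemma 2 with $s=t$, $z_1=\hat U_{1,Q_0}(t)$ and $z_2=\tilde U_{2,Q_0}(\hat at)$. By Lemma 3 and Proposition 2, the hypotheses of Lemma 2 hold for all $x\in Q_0$ with a common $\delta=O_{\mathbb P}(\delta_n+\tilde\varepsilon_n)$.

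Condition on the covariates and the first two blocks. Lemma 2, (2) and Chebyshev's inequality give
$$\mathbb P^{(3)}_{Q_0}[\Phi]=I(x_0)+O_{\mathbb P}(\delta_n+\tilde\varepsilon_n).$$
Lemma 3 also gives $\hat U_{1,Q_0}(1/p)=\xi_1(1/p|x_0)e^{O(\delta_n)}$. Since $p^\rho\le n^{-\rho}\le\varepsilon_n$, comparison with (5) proves the bound for the complete sample, uniformly over $\mathcal P$.

Now let $P\in\mathcal P_n$. As $u_n\to\infty$ and $H^{\eta_1}\ln u_n\to0$, we have, uniformly in $Q$,
$$G_1(u_n|x_Q)=(1+o(1))\bar F_1(u_n|x_0)\ge(1+o(1))\frac m{2n}.$$
On the event of Lemma 3, $G_1(\hat U_{1,Q}(T)|x_Q)=(1+o(1))m/(8n)$. Hence $\hat U_{1,Q}(s)>u_n$ for every cell and every $s\ge T$.

In particular, $\hat y_1(t)$ and $\hat y_1(2t)$ exceed $u_n$, so they do not change when unreported pairs are replaced by $(0,0)$. Every later calculation uses responses only from records with $Y^{(1)}>\hat U_{1,Q}(T)$. The two versions of the estimator therefore coincide with probability tending to one.

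### 5.2 Proof of Theorem 2

We use the two-point method (Tsybakov, 2009, Chapter 2). Suppose two laws in $\mathcal P_n$ give data distributions at total variation distance at most $1/2$, and their values of $\ln\theta_{\beta,p}(x_0)$ differ by at least $c\varepsilon$, where $\varepsilon\to0$. For large $n$, no number has relative error below $c\varepsilon/3$ for both values. Hence $\varepsilon$ is a lower rate.

Let $X$ be uniform on $B$. Let $W_0$ have density $f_*(w):=2\cos^2(\pi w)$ on $[1/2,3/2]$, so that $\mathbb EW_0=1$, and put $r_0:=r_{W_0}$. Define
$$\mathcal I[f]:=\beta\int_1^\infty(z-1)^{\beta-1}f(z^{-1/\gamma_0})\,dz.$$
If $\bar F_1(y|x_0)=A_1y^{-1/\gamma_0}$ from $U_1(1/p|x_0)$ onwards, then
$$\theta_{\beta,p}(x_0)=(A_1/p)^{\beta\gamma_0}\,\mathcal I[R_{1/p}(\cdot,1|x_0)].\tag{8}$$
All perturbations are localized by a function of the form
$$\sigma(x):=c_0\,\varepsilon\,(1-\|x\|\varepsilon^{-1/\eta'})_+,\qquad 0<c_0\le1/2,\quad 0<\eta'\le1.\tag{9}$$
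It satisfies $|\sigma(x)-\sigma(z)|\le2\|x-z\|^{\eta''}$ on $B$ for every $\eta''\in(0,\eta']$. Moreover, $\mathbb P(\sigma(X)>0)=\varepsilon^{d/\eta'}$.

*Proof of (i).* In (9) take $\varepsilon=\tilde\varepsilon_n$ and $\eta'=\bar\eta$. Put $L:=\tilde\varepsilon_n^{-1/\lambda}$, so that $L\to\infty$ and $L=o(n)$. Given $X=x$, and with $\sigma=\sigma(x)$, let
$$\Xi:=\begin{cases}W_0&\text{with probability }1-\sigma/L,\\(L+1)W_0&\text{with probability }\sigma/L,\end{cases}$$
the choice being independent of $W_0$. Set $A_2(x):=\mathbb E\Xi=1+\sigma$. Let $P_1$ be the resulting model of Lemma 4(ii), and let $P_0$ be the same model with $\sigma\equiv0$.

We check that both laws lie in $\mathcal P_n$. For $y\ge3/2$,
$$1-r_W(y)=\mathbb E(W-y)_+\le2\sigma\,\mathbb 1\{y\le3L\}\le2\cdot3^\lambda y^{-\lambda}.$$
This gives $(\mathcal L)$, and Lemma 4 then gives $(\mathcal D)$ and $(\mathcal S)$. For $(\mathcal H)$, write
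$$r_W(y)=(1-\sigma/L)k_1+(\sigma/L)k_{L+1},\qquad k_l:=\mathbb E\min\left(y,\frac{lW_0}{1+\sigma}\right).$$
Here $0\le k_l\le l$, and $k_l$ is $l$-Lipschitz in $\sigma$. Thus $r_W(y)$ is 6-Lipschitz in $\sigma$, uniformly in $y$ and $L$. It equals $y$ for $y\le1/4$, so the weighted bound in $(\mathcal H)$ holds. The bound for $A_2$ follows directly from (9).

Couple the two samples by using the same $X$, $V$, $W_0$ and reporting decisions. The data differ only if some revealed record draws the factor $L+1$. By (3), the probability of this is at most
$$m\,\mathbb E\sigma(X)/L\le c_0\,m\,\tilde\varepsilon_n^{\,1+1/\lambda+d/\bar\eta}=c_0\le\tfrac12.$$

At $x_0$, and for $y\le1$,
$$r_0(y)-r_W(y)\ge\frac\sigma{1+\sigma}\,\mathbb E\left[W_0\mathbb 1\{W_0\le y\}\right]-\frac{\sigma y}L.$$
As $L\to\infty$, this yields $\mathcal I[r_0]-\mathcal I[r_W]\ge c\,\tilde\varepsilon_n$. Also $W\le3L\le1/p$, so $R_{1/p}(\cdot,1|x_0)=r_W$. By (8), the two targets are separated as required.

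For the threshold rule, use Lemma 4(i) instead, with the same $\Xi$ and $A_2$. Both margins are then exactly Pareto, $\gamma_2\equiv1$, and the law of $(Y^{(1)},X)$ is fixed. The same checks show membership of $\mathcal P_n$, and $R_{1/p}(\cdot,1|x_0)=r_W$ on $(0,1]$. Reported records have $V<m/n\le1/4$, where the two models of Lemma 4 agree. The data distributions and the targets are therefore unchanged.

*Proof of (ii).* Take $\varepsilon=\varepsilon_n$ for a rule satisfying (3), and $\varepsilon=n^{-1/D_0}$ for the complete sample. Use $\eta'=\eta$ in (9), and put $t_*:=\varepsilon^{-1/\rho}=o(n)$. Let $\vartheta:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$.

We write $Y^{(1)}=V^{-\gamma_0}$ and $Y^{(2)}=1/Z$. Under $P_0$ we have $Z=V/W_0$, and $(V,Z)$ has density $f_0(u,z)=f_*(u/z)u/z^2$ for $0<u<1$. Furthermore $\mathbb P(Z\le z)=z$ for $z\le2/3$. By hypothesis $\eta=\eta_R$ or $\eta=\eta_1$. In each case we define an alternative conditional density $f_\sigma$.

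Suppose first that $\eta=\eta_R$. Let $\omega\ge0$ be smooth, nonzero and supported in $[2/3,5/6]$. Add
$$\sigma\,z\,\omega(u/z)\,\vartheta(t_*u)$$
to the distribution function of $(V,Z)$. This term vanishes when $u=1$ or $z\ge3/2$, so the margins are preserved. On its support, $t_*\le1/u\le3/(2z)$ and $f_0\ge c/z$. Its mixed derivative is therefore bounded in absolute value by $C\sigma f_0$, and we obtain a density $f_\sigma$. For $s\ge3/2$,
$$R_s(y,1|x)=r_0(y)+\sigma\omega(y)\vartheta(t_*y/s),\qquad r(y|x)=r_0(y)+\sigma\omega(y).$$
These differ only if $s\le2t_*$, and then $\sigma\le t_*^{-\rho}\le(2/s)^\rho$. Thus $(\mathcal S)$ holds, and the other assumptions are immediate. By (8), the target is multiplied by $1+c_0\varepsilon\,\mathcal I[\omega]/\mathcal I[r_0]$.

Suppose next that $\eta=\eta_1$. The map $\Psi(u):=u(1+\sigma\vartheta(t_*u))$ has derivative $1+O(\sigma)$, so it is an increasing bijection of $(0,1)$. Put $f_\sigma(u,z):=\Psi'(u)f_0(\Psi(u),z)$. The copula and the second margin are preserved, while $\bar F_1(y|x)=\Psi(y^{-1/\gamma_0})$ for $y>1$. With $A_1=1+\sigma$ and $u=y^{-1/\gamma_0}$, the relative error in $(\mathcal D)$ is at most
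$$\sigma\mathbb 1\{u>1/(2t_*)\}\le(2u)^\rho.$$
For $y\le1$ the bound in $(\mathcal D)$ is trivial. This law lies in $\mathcal P_n$, and by (8) the target is multiplied by $(1+c_0\varepsilon)^{\beta\gamma_0}$.

In both cases
$$\left|\sqrt{f_\sigma(u,z)}-\sqrt{f_0(u,z)}\right|\le C\sigma z^{-1/2}\,\mathbb 1\{u\le1/t_*,\ 1/4\le u/z\le3/2\}.$$
In the second case this follows from the Lipschitz continuity of $w\mapsto\sqrt{wf_*(w)}$. Therefore
$$\int\left(\sqrt{f_\sigma(u,z)}-\sqrt{f_0(u,z)}\right)^2dz\le C\sigma^2\,\mathbb 1\{u\le1/t_*\}.\tag{10}$$
Given $X=x$, the squared Hellinger distance for one complete record is thus at most $C\sigma^2/t_*$. A reporting rule cannot increase it.

Under (3) there is a second bound. By (10), the revealed pairs contribute at most $C\sigma^2m/n$ to the squared distance. The two reporting probabilities $q_0,q_1$ are $O(m/n)$, hence at most $1/2$. The outcome "not revealed" contributes
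$$(\sqrt{1-q_1}-\sqrt{1-q_0})^2\le(\sqrt{q_1}-\sqrt{q_0})^2,$$
which by the triangle inequality in $L^2$ is at most the contribution of the revealed pairs.

Now integrate over $X$ and sum over the records. Under (3), the squared Hellinger distance between the data distributions is at most
$$Cc_0^2\min\left(n\varepsilon_n^{D_0},\ m\varepsilon_n^{D_1}\right)=Cc_0^2.$$
For the complete sample it is at most $Cc_0^2n\varepsilon^{D_0}=Cc_0^2$. A small $c_0$ makes the total variation distance at most $1/2$.

### 5.3 Proof of Corollary 1

The rate in (i) follows from Theorems 1 and 2. We have $D_1<D_0$, and $D_2<D_0$ because $\lambda\ge\rho$ and $\bar\eta\ge\eta$. Thus $\alpha_c<1$. On the complete sample, the estimator tuned with $\alpha_c$ in place of $\alpha$ has error $O_{\mathbb P}(n^{-1/D_0}\ln^2n)$ over $\mathcal P$, by the first part of Section 5.1. Together with Theorem 2(ii), this shows that the exponent for the complete sample is $1/D_0$.

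Under the conditions of (ii), $\varepsilon_n\ln^2n=o(\tilde\varepsilon_n)$. Hence Theorem 1 and Theorem 2(i) match.

### 5.4 Proof of Proposition 1

For $A\ge1$, apply Lemma 4(i) with $\Xi=W_0$ and an independent covariate. The margins are exactly Pareto, and $R_s(y,1)=\mathbb E\min(y,W_0/A)$ whenever $y\le s/(2A)$.

Once $m/n\le1/(2A)$, a reported record with $V=u$ has $Y^{(2)}$ distributed as $W_0/u$. The data then have the same law as for $A=1$. On the other hand, for $p\le1/(2A)$, equation (8) gives
$$\theta_{\beta,p}(x_0)=p^{-\beta\gamma_0}\,\mathcal I[r_{W_0/A}].$$
By dominated convergence, the last factor is continuous in $A$ and tends to zero as $A\to\infty$. For some $A>1$ it therefore equals $c$ times its value at $A=1$.
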